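\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\md}[1]{\mathsf{#1}}

\title{\textbf{Forecast Horizons for Skill-Based Routing\\ in Call Centers with Transfers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Markovian multi-class, multi-pool call center with abandonment, transfers and preemptive service, whose manager maximizes the value of completed services. We ask how much value is lost, in the worst case, when the time-varying data are forecast only $W$ time units ahead. Callers leave quickly, which suggests a loss exponentially small in $W$. We prove this, uniformly in the system size, when there are no transfers and no shared pools. We then show that it fails under minimal interaction. Suppose that service values may vary over time, and take two classes whose mean patience times exceed all their mean service times. If both receive external arrivals and they share a pool, the loss in the many-server limit is of exact order $1/W$. If one transfers calls to the other, however rarely, it is at least of order $1/W^2$, and it is of order $1/W$ when the transfer does not reduce patience. With constant values, the loss is of order $1/W$ on an explicit open set of networks with one call type. In the $1/W$ cases, a system of size $n$ needs forecasts of length of order $\sqrt n$ to come within $O(\sqrt n)$ of the optimal value rate. Finally, for small smooth fluctuations around a nominal plan satisfying a regularity condition, we find the exact exponential decay rate of the loss. It can be arbitrarily small compared with all service and abandonment rates.
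\end{abstract}

\section{Introduction}\label{sec:intro}

Demand and staffing in a call center change throughout the day, while an individual call lasts a few minutes. Much of call center theory and practice therefore treats the day as a sequence of short, nearly independent periods. For the offered load of a single class this is justified, because the load forgets the past at the service rate. This paper asks whether optimal routing is local in time in the same way.

Our starting point is the value-based model of \citet{ata2026}, in which the pool that serves a call determines both the value of the service and the probability of a transfer to a second agent. That paper uses time in two different ways. Its nominal plan is computed separately at each instant, whereas the diffusion-scale correction to the plan is computed by a backward recursion over the whole day. One would like to know how much of the day a good routing decision really needs.

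We give the manager an exact forecast of the data for the next $W$ time units. We compare her with a manager who has the forecast for the entire horizon. Neither of them sees future arrivals, service completions or abandonments. We let $L_n(W)$ denote the smallest worst-case difference in value that the first manager can guarantee, per unit of time and divided by the system size $n$. Under every policy, the time a caller spends in the system has an exponential tail, so it is natural to expect $L_n(W)$ to decay exponentially.

We make three contributions. First, we determine when this expectation is correct, for networks in which all abandonment rates are below all service rates and values may vary over time. It is correct, uniformly in $n$, if and only if there are no transfers and no two arriving classes share a pool. One shared pool makes the loss of exact order $1/W$ as $n\to\infty$. So does one transfer to a class that is at least as patient. Any other transfer makes it at least of order $1/W^2$. Second, we show that varying values are not needed. In the model of \citet{ata2026}, the loss is of order $1/W$ on an open set of networks with one call type, and this set contains networks with arbitrarily rare transfers. Third, we consider small smooth fluctuations around a nondegenerate nominal plan. If a certain determinant built from the plan has no imaginary roots, its roots give the exact exponential decay rate of the loss.

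The mechanism is easiest to see in the second result. Suppose the agents who handle transferred calls are exactly fully occupied, and there is a small surplus of first-time callers. To serve everyone without adding transfers, the manager shifts calls toward the pool that generates fewer transfers per minute. If that pool is sufficiently slow, total throughput falls and the surplus grows. At other times of the day the surplus decays. A staffing schedule that balances these effects carries the surplus indefinitely at no cost, although the callers who make it up are continually replaced. Whether it was worth creating depends on an arrival surge that may come arbitrarily late.

The first two results concern worst-case schedules, and we do not claim that typical schedules behave this way. We also leave one exponent undetermined. If no pool is shared by two arriving classes and every transfer reduces patience, our bounds are of orders $1/W^2$ and $1/W$.

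Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:fluid} connects it to a fluid control problem. Section~\ref{sec:results} states the results, and Section~\ref{sec:data} relates them to call center data. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

The pointwise stationary approximation replaces a time-varying queue by a family of stationary ones; see \citet{green1991} and the survey by \citet{green2007}. \citet{eick1993} quantify the short lag between arrivals and load in infinite-server systems. For skill-based routing, \citet{bassamboo2006} prove that a pointwise linear program is asymptotically optimal when service and abandonment become fast relative to changes in demand. We keep these time scales comparable. Transient fluid control problems for many-server systems with two classes are solved by \citet{larranaga2013} and \citet{hu2022}.

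Routing that accounts for call resolution is studied by \citet{devericourt2005} and \citet{mehrotra2012}. \citet{ata2026} introduce the network with activity-dependent transfers and values that we use, and compute policies from a formal diffusion approximation. Our results concern the queueing system itself. \citet{atar2006} show that reassigning customers around a cycle of activities changes the total service rate of a many-server system. Our constructions use reassignments in a related way.

Forecast horizons are a classical subject in operations management; see \citet{chand2002}. \citet{alden1992} bound the error of rolling-horizon policies in Markov decision processes through discounting and ergodicity coefficients. Bounds of that kind degenerate in an undiscounted system as the number of servers grows. In online convex optimization with switching costs, \citet{lin2012} obtain a guarantee with an error of order $1/W$. Under strong convexity, \citet{li2021} and \citet{lin2021} obtain exponential decay. Our objective is linear, and our $1/W$ upper bound is an elementary restart argument in the same spirit as the first of these. The lower bounds are the new part. In models with switching costs the state persists unless the manager changes it, whereas a call center has no durable stock.

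\citet{spencer2014}, \citet{xu2015} and \citet{bray2026} determine how much lookahead is useful in admission control. There the manager sees the realizations of future events. In our setting she sees only their rates.

Finally, we borrow several tools. In linear control, zeros in the right half-plane determine how much preview is needed to track a signal \citep{devasia1996,middleton2004}, and our third theorem adapts this principle to routing. \citet{hong2024} show that local instability of a linear programming solution limits performance in restless bandits. We implement fluid plans by following a simulated system, as in \citet{hong2023}. Our lower bounds use prices whose jumps have mean zero, an idea related to the martingale penalties of \citet{brown2010}.

\section{Model}\label{sec:model}

The network has $I$ classes, $K$ pools and $J$ activities. Activity $j$ is the service of class $b(j)$ by pool $s(j)$, and its service times are exponential with rate $\mu_j>0$. Each class has at least one activity, and each class--pool pair has at most one. Classes are either \emph{original} or \emph{rework}. After activity $j$, the caller joins class $l$ with probability $P_{jl}$ and otherwise leaves. We have $P_{jl}=0$ unless $b(j)$ is original and $l$ is rework. A waiting class $i$ caller abandons at rate $\theta_i>0$. We write $\gamma$ and $\bar\gamma$ for the smallest and the largest of all the rates $\mu_j$ and $\theta_i$, and $|\cdot|$ for the $\ell^1$ norm.

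A \emph{scenario} $\omega=(\lambda,\nu,v)$ consists of piecewise continuous functions on $\R$. The arrival rates satisfy $\lambda\ge0$ and $|\lambda|\le1$, and they vanish for rework classes. The staffing levels $\nu_k$ and the values $v_j$ lie in $[0,1]$. In the $n$th system, class $i$ calls arrive as a Poisson process with rate $n\lambda_i(t)$, and pool $k$ has $\lfloor n\nu_k(t)\rfloor$ agents. The system starts empty.

Let $X_i(t)$ be the number of class $i$ callers present, and let $\Psi_j(t)$ be the number of agents engaged in activity $j$. Service is preemptive. A control is a nonanticipating, possibly randomized, process $\Psi$ with values in $\mathbb Z_+^J$ such that
\[
B\Psi(t)\le X(t),\qquad A\Psi(t)\le n\nu(t),
\]
where $B_{ij}=1\{b(j)=i\}$ and $A_{kj}=1\{s(j)=k\}$. Let $\Theta=\operatorname{diag}(\theta)$, let $e_i$ be the $i$th unit vector, and let $G$ be the matrix with columns
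\[
G_j=(\mu_j-\theta_{b(j)})\,e_{b(j)}-\mu_j\sum_l P_{jl}\,e_l .
\]
Then $X$ has drift $n\lambda-\Theta X-G\Psi$.

Let $Z(t)$ count each original caller twice and each rework caller once. This bounds the number of services that the callers present can still receive. Every completion or abandonment lowers $Z$ by at least one, so its drift is at most $2n-\gamma Z/2$. Hence, under every control,
\begin{equation}\label{eq:pop}
\E|X(t)|\le \E Z(t)\le 4n/\gamma .
\end{equation}

\subsection{System Manager's Objective}

A completion of activity $j$ at time $t$ earns $v_j(t)$. With $r_j=\mu_jv_j$, the manager maximizes $\E\int_0^T r\cdot\Psi\,dt$. We denote the supremum over all controls by $V^n_T(\omega)$.

This objective includes waiting costs, abandonment costs and transfer penalties. Suppose that a completion has mean value $\bar v_j$ net of transfer penalties, and that a waiting class $i$ caller generates expected costs at rate $\theta_i\kappa_i$. Apply the drift formula to $\kappa\cdot X$. The expected net value then equals our objective with
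\[
v_j=\bar v_j+\kappa_{b(j)}-\sum_lP_{jl}\kappa_l ,
\]
plus $\kappa\cdot\E X(T)-n\int_0^T\kappa\cdot\lambda\,dt$. The first extra term is bounded in $T$, and the second does not depend on the control. Thus constant values give the model of \citet{ata2026}, provided these effective values are nonnegative. The upper bound of one is a choice of units. Time-varying values arise, for example, when the quality of the agents on duty in a pool changes.

A \emph{$W$-policy} $\Pi$ assigns a control to each scenario in such a way that the decisions up to time $t$ depend on the scenario only through its restriction to $(-\infty,t+W]$. It may depend on $n$, $T$ and the network. Let $J^n_T(\Pi,\omega)$ be its expected value. For a set $\Omega$ of scenarios, the \emph{forecast loss} is
\begin{equation}\label{eq:loss}
L_n(W)=\limsup_{T\to\infty}\frac1{nT}\,\inf_{\Pi}\,\sup_{\omega\in\Omega}\big[V^n_T(\omega)-J^n_T(\Pi,\omega)\big],
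\end{equation}
where the infimum is over $W$-policies. Throughout, $c$ and $C$ denote positive constants that may depend on the network and on $\Omega$, but not on $n$, $W$ or $T$.

\section{Approximating Fluid Control Problem}\label{sec:fluid}

Fix a scenario. A \emph{plan} is a Lipschitz function $x$ together with a measurable function $\psi\ge0$ such that
\begin{equation}\label{eq:plan}
\dot x=\lambda+\rho-\Theta x-G\psi,\qquad B\psi\le x,\qquad A\psi\le\nu .
\end{equation}
The residual $\rho$ is zero except in Appendix~\ref{app:local}. When it is not zero, we require that $\rho$ be bounded and that each $x_i$ be bounded away from zero.

For a Lipschitz function $y$ with values in $\R^I$, define
\begin{equation}\label{eq:index}
\pi=\Theta y-\dot y,\qquad w_j=r_j-G_j\cdot y .
\end{equation}
We interpret $y_i$ as the price of a class $i$ caller and call $w_j$ the \emph{index} of activity $j$. A \emph{price path} is such a function $y$ together with bounded pool prices $z$ satisfying
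\begin{equation}\label{eq:dual}
\pi\ge0,\qquad z\ge0,\qquad w_j\le \pi_{b(j)}+z_{s(j)}\quad\text{for all }j .
\end{equation}
The \emph{gap} of a plan against a price path is $g=\pi\cdot x+z\cdot\nu-w\cdot\psi\ge0$. An unstaffed pool can be given a large price without changing the gap, so its activities need not be checked in \eqref{eq:dual}.

\begin{lemma}\label{lem:price}
Let $(y,z)$ be a price path on $[t',t'']$. Every plan satisfies
\[
\int_{t'}^{t''} r\cdot\psi\,dt=\int_{t'}^{t''}\big[(\lambda+\rho)\cdot y+\nu\cdot z-g\big]dt+y(t')\cdot x(t')-y(t'')\cdot x(t''),
\]
and every control satisfies
\[
\E\int_{t'}^{t''} r\cdot\Psi\,dt\le n\int_{t'}^{t''}\big[\lambda\cdot y+\nu\cdot z\big]dt+y(t')\cdot\E X(t')-y(t'')\cdot\E X(t'').
\]
\end{lemma}

\begin{lemma}\label{lem:implement}
For every plan on $[0,T]$ there is a control, which at time $t$ uses only the plan and its residual up to time $t$, with expected value at least
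\[
n\int_0^T r\cdot\psi\,dt-2n\Big(|x(0)|+\int_0^T|\rho|\,dt\Big)-C\sqrt n\,T .
\]
The constant $C$ depends only on the network.
\end{lemma}

Our polynomial lower bounds come from pairs of scenarios that separate late but call for different early decisions. A \emph{fork} on $[0,H]$ consists of a time $t_1$ and the following objects.
\begin{enumerate}
\item Two scenarios $\omega^\pm$ with the same staffing and values, and with the same arrival rates on $[0,t_1+W]$.
\item Plans $(x^\pm,\psi^\pm)$ for $\omega^\pm$, with $x^\pm(0)=0$ and no residual.
\item A common price path $(y,z)$ on $[0,t_1]$, and price paths $(y^\pm,z^\pm)$ on $[t_1,H]$, such that $y(t_1)=\frac12\big(y^+(t_1)+y^-(t_1)\big)$ and $y^\pm(H)=0$.
\end{enumerate}
Let $g^\pm$ be the gap of plan $\pm$ against $(y,z)$ before $t_1$ and against $(y^\pm,z^\pm)$ afterwards. The \emph{margin} of the fork is
\begin{equation}\label{eq:margin}
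\Delta=\frac14\big(y^+(t_1)-y^-(t_1)\big)\cdot\big(x^+(t_1)-x^-(t_1)\big)-\frac12\int_0^H(g^++g^-)\,dt .
\end{equation}

\begin{lemma}\label{lem:fork}
Let $\Omega$ consist of all scenarios, or of all scenarios with given constant values. If there is a fork in $\Omega$ with margin $\Delta>0$, then
\[
L_n(W)\ge\frac{\Delta}{2(H+H')}-\frac{C}{\sqrt n},\qquad\text{where } H'=\frac1\gamma\log^+\frac{8|y(0)|}{\gamma\Delta}.
\]
The bound holds even if the manager knows the staffing and the values for the entire horizon.
\end{lemma}

Appendix~\ref{app:lemmas} proves these lemmas.

\section{Main Results}\label{sec:results}

\subsection{Time-varying values}

We call an ordered pair of distinct classes $(i,l)$ \emph{linked} in either of two cases. In the \emph{shared case}, both classes are original and some pool can serve both. In the \emph{transfer case}, $P_{jl}>0$ for some activity $j$ with $b(j)=i$. We call the pair \emph{patient} if $\max\{\theta_i,\theta_l\}<\mu_j$ for every activity $j$ that serves $i$ or $l$.

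\begin{theorem}\label{thm:main}
Let $\Omega$ be the set of all scenarios, and let $n\ge1$ and $W\ge1$.
\begin{enumerate}
\item[(a)] Every network satisfies $L_n(W)\le 4/(\gamma W)$.
\item[(b)] If there is no linked pair, then $L_n(W)\le(\bar\gamma/\gamma)\,e^{-\gamma W}$.
\item[(c)] If some linked pair $(i,l)$ is patient, then
\[
L_n(W)\ge\frac cW-\frac C{\sqrt n}\quad\text{if }\theta_l\le\theta_i,
\qquad
L_n(W)\ge\frac c{W^2}-\frac C{\sqrt n}\quad\text{if }\theta_l>\theta_i .
\]
These bounds hold even if the staffing and the values are known for the entire horizon.
\end{enumerate}
\end{theorem}

In the shared case, the pair can always be ordered so that $\theta_l\le\theta_i$. The next corollary is therefore immediate. Recall that the unscaled loss per unit of time is $nL_n(W)$.

\begin{corollary}\label{cor:main}
Let $\Omega$ be the set of all scenarios, and suppose $\theta_i<\mu_j$ for all $i$ and $j$. Then $\sup_nL_n(W)$ is exponentially small in $W$ if and only if there is no linked pair. In that case, a window of order $\log n$ gives $nL_n(W)=O(1)$. If two original classes share a pool, or some transfer does not increase the abandonment rate, then a window of order $\sqrt n$ is necessary and sufficient for $nL_n(W)=O(\sqrt n)$.
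\end{corollary}

Parts (a) and (b) are proved in Appendix~\ref{app:upper}, and part (c) in Appendix~\ref{app:lower}.

\subsection{Constant values}

The scenarios behind Theorem~\ref{thm:main}(c) vary the values, and they may switch staffing over intervals of length of order $1/W$. The next result needs neither feature.

Consider one original class, labeled 1, and one rework class, labeled 2. There are five pools, and pool $j$ performs only activity $j$. Activities 1 to 4 serve class 1, and activity 5 serves class 2. Activities 1 and 2 transfer calls with probabilities $p_1$ and $p_2$. Activities 3 and 4 never transfer. We assume that
\begin{equation}\label{eq:rates}
p_1>p_2,\qquad p_1\mu_1<p_2\mu_2,\qquad \mu_4>\theta_1 .
\end{equation}
Thus pool 1 generates more transfers per call, but pool 2 generates more per minute. For constant values $v$, put $y_2^*=(v_2-v_1)/(p_1-p_2)$ and $y_1^*=v_1+p_1y_2^*=v_2+p_2y_2^*$. We assume that
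\begin{equation}\label{eq:values}
0<y_2^*<v_5,\qquad 0<\frac{\mu_4v_4}{\mu_4-\theta_1}<y_1^*<v_3 .
\end{equation}
The first condition says that the better of pools 1 and 2 depends on whether transferred calls will be served. The second says that pool 3 has a high value and pool 4 a low one.

\begin{theorem}\label{thm:constant}
Consider the network above under \eqref{eq:rates} and \eqref{eq:values}, and let $\Omega$ be the set of all scenarios with the constant values $v$. Then, for $n\ge1$ and $W\ge1$,
\[
\frac cW-\frac C{\sqrt n}\le L_n(W)\le\frac4{\gamma W}.
\]
The lower bound holds even if the staffing is known for the entire horizon. It uses a schedule whose number of jumps per unit of time is bounded independently of $W$.
\end{theorem}

Appendix~\ref{app:constant} contains the proof. The hypotheses are strict inequalities, so they define an open set of parameters for this network. Given \eqref{eq:rates}, condition \eqref{eq:values} holds with $v_j=(1-p_j)/2$ for $j=1,2$, with $v_3=v_5=0.9$, and with a small $v_4>0$. Moreover, \eqref{eq:rates} is preserved when $p_1$ and $p_2$ are scaled down together. Hence the order $1/W$ occurs with arbitrarily rare transfers, although the constant $c$ depends on their probabilities. With no transfers, the same network falls under Theorem~\ref{thm:main}(b).

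\subsection{Fluctuations around a nominal plan}

We return to a general network. Fix constant values and constant data $(\lambda^*,\nu^*)$, with $\lambda_i^*>0$ for original classes, $|\lambda^*|<1$ and $0<\nu_k^*<1$. Let $u=(\psi,q,\iota)$ collect activity levels, queue lengths and idle capacities. For $\zeta\in\mathbb C$, put
\[
M(\zeta)=\begin{pmatrix}(\zeta\,\mathrm{Id}+\Theta)B+G&\zeta\,\mathrm{Id}+\Theta&0\\ A&0&\mathrm{Id}\end{pmatrix}.
\]
The static planning problem is
\begin{equation}\label{eq:static}
\text{maximize } r\cdot\psi\quad\text{subject to}\quad M(0)u=(\lambda^*,\nu^*),\quad u\ge0 .
\end{equation}
It is the planning problem of \citet{ata2026} with queues allowed. Suppose it has an optimal basis $\calB$ whose $I+K$ basic variables are positive and whose nonbasic reduced costs are nonzero. Let $M_\calB$ consist of the basic columns of $M$. We call the nominal plan \emph{regular} if, in addition, the polynomial $\det M_\calB(\zeta)$ has no root on the imaginary axis. Define
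\[
\sigma=\min\{\operatorname{Re}\zeta:\ \det M_\calB(\zeta)=0,\ \operatorname{Re}\zeta>0\},
\]
with $\sigma=\infty$ if there is no such root.

\begin{theorem}\label{thm:local}
Suppose the nominal plan is regular and $\varepsilon>0$ is sufficiently small. Let $\Omega$ consist of the scenarios with the given values for which $f=(\lambda-\lambda^*,\nu-\nu^*)$ is smooth and has derivatives of orders $0,\dots,I+1$ bounded by $\varepsilon$. If $\sigma=\infty$, then $L_n(0)\le C/\sqrt n$. If $\sigma<\infty$, then for $n\ge 1$ and $W\ge1$,
\[
c\,e^{-\sigma W}-\frac C{\sqrt n}\le L_n(W)\le C\,W^{I}e^{-\sigma W}+\frac C{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:local}. For an example, delete pools 3 and 4 from the network of Theorem~\ref{thm:constant}. Give pools 1 and 2 enough agents to have some to spare, and let $p_2\lambda_1^*<\mu_5\nu_5^*<p_1\lambda_1^*$. The optimal basis is $(\psi_1,\psi_2,\psi_5,\iota_1,\iota_2)$, with class prices $y^*$. Up to sign, its determinant is $(\zeta+\mu_1)p_2\mu_2-(\zeta+\mu_2)p_1\mu_1$. Therefore
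\begin{equation}\label{eq:sigma}
\sigma=\frac{\mu_1\mu_2(p_1-p_2)}{p_2\mu_2-p_1\mu_1}.
\end{equation}
This rate tends to zero as $p_1\downarrow p_2$, with all service and abandonment rates fixed. If $\mu_1=15$ and $\mu_2=18$ per hour, $p_1=3.03\%$ and $p_2=3\%$, then $\sigma\approx0.95$ per hour. A first service takes at most four minutes on average, yet the decay time of the loss is about an hour.

\section{Relation to the U.S.\ Bank Data}\label{sec:data}

\citet{ata2026} calibrate a network with 26 classes and 9 pools. Their first two Retail classes share pool 1. These classes abandon at rates $7.61$ and $6.63$ per hour, and all their service rates are at least $15.21$ per hour. They form a linked patient pair, so Theorem~\ref{thm:main} gives the order $1/W$ for that network when values may vary over time. The seven benchmark rules in that paper use no forecast and are subject to the lower bound.

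The first two inequalities in \eqref{eq:rates} also occur in their estimates. Pools 1 and 2 serve the third Retail class at rates $15.84$ and $16.80$ per hour, and transfer it to Consumer Loans with probabilities $1.29\%$ and $1.25\%$. We do not claim that the other hypotheses of Theorem~\ref{thm:constant} hold there. For any regular nominal plan, the rate $\sigma$ in Theorem~\ref{thm:local} is obtained from one generalized eigenvalue problem of size $I+K$, which is 35 for their network.

\appendix

\section{Derivation of the Fluid Bounds}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
By \eqref{eq:plan} and \eqref{eq:index},
\[
\frac{d}{dt}(y\cdot x)=(\lambda+\rho)\cdot y-\pi\cdot x+w\cdot\psi-r\cdot\psi=(\lambda+\rho)\cdot y+\nu\cdot z-g-r\cdot\psi .
\]
Integrating gives the identity. For any control, $(\E X/n,\E\Psi/n)$ is a plan with no residual. The inequality follows because $g\ge0$.
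\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
We first define a system of independent virtual callers. Initially, class $i$ holds a Poisson number of them with mean $nx_i(0)$. They arrive at rate $n(\lambda_i+\rho_i^+)$, and each is deleted at rate $\rho_i^-/x_i$. Here $\rho^\pm$ are the positive and negative parts, and $0/0=0$.

Each virtual caller has a Poisson clock of rate $\bar\gamma$ and a uniform mark in $[0,1]$, which is redrawn after every tick. At time $t$, the activities of class $i$ are assigned disjoint subintervals of $[0,1]$ of lengths $\psi_j(t)/x_i(t)$. A caller requests the activity whose subinterval contains her mark, if there is one. At a tick, she completes a requested activity $j$ with probability $\mu_j/\bar\gamma$ and is then routed according to $P$. If she requests nothing, she abandons with probability $\theta_i/\bar\gamma$.

Tick times do not depend on marks, so the current mark is uniform given the current class. The mean populations therefore solve a linear differential equation that $nx$ also solves, and they equal $nx$. Consequently, the virtual completions have expected value $n\int r\cdot\psi\,dt$. The number of requests for pool $k$ at time $t$ is Poisson with mean $n(A\psi)_k\le n\nu_k$. Its expected excess over $\lfloor n\nu_k\rfloor$ is at most $\sqrt n+1$.

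Now use the real arrivals as the virtual arrivals of rate $n\lambda$, and pair each real caller with her virtual copy. Grant the requests of paired callers as far as staffing permits. While a paired caller is treated as she requests, let her copy share her completion, routing or abandonment. The manager simulates all other virtual events. While a request is denied, dissolve the pair if the real caller abandons or the copy completes. Unpaired real callers are never served.

The virtual system has the law described above. The denied requests dissolve pairs at expected rate at most $2\bar\gamma K(\sqrt n+1)$. Each such dissolution, and each virtual caller who was never paired, accounts for at most two virtual completions that are not real. Since values lie in $[0,1]$, the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
Divide time into blocks. Each block is a pause of length $H'$, with no arrivals or agents, followed by $\omega^S$. The signs $S$ are uniform and independent across blocks. Within a block, measure time from the end of the pause. Extend $(y^\pm,z^\pm)$ by $(y,z)$ on $[0,t_1)$, and put
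\[
U=\frac12\sum_\pm\int_0^H(\lambda^\pm\cdot y^\pm+\nu\cdot z^\pm)\,dt,\qquad \eta=\frac12\big(y^+(t_1)-y^-(t_1)\big).
\]

Apply Lemma~\ref{lem:price} on $[0,t_1]$ and on $[t_1,H]$. The boundary terms for plan $\pm$ add up to $\pm\eta\cdot x^\pm(t_1)$. Hence the two plans have average value $U+\Delta$. By Lemma~\ref{lem:implement}, a manager who knows the signs earns on average at least $n(U+\Delta)-C\sqrt nH$ per block, ignoring callers left from earlier blocks.

For a $W$-policy, apply Lemma~\ref{lem:price} conditionally on all signs and then average. Its expected value in a block is at most
\[
nU+y(0)\cdot\E X(0)+\E[S\,\eta\cdot X(t_1)].
\]
The last term is zero, because $X(t_1)$ is independent of $S$. By \eqref{eq:pop}, the middle term is at most $|y(0)|(4n/\gamma)e^{-\gamma H'}\le n\Delta/2$. The supremum in \eqref{eq:loss} is at least the average over the signs, which gives the bound. Staffing and values do not depend on the signs.
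\end{proof}

Both of our forks end with an arrival surge that occurs in only one scenario.

\begin{lemma}\label{lem:close}
Suppose two plans and their price paths have been constructed up to a time $t_2$. Suppose that $y^\pm(t_2)=\alpha^\pm e_1$, where class 1 is original and $0<\alpha^-<\alpha^+<\hat v$. After $t_2$, let some activity $j$ of class 1 have value $\hat v$, and let all other activities of its pool have value zero. Then the scenarios, plans and prices can be continued, with common staffing and zero gaps, to a time $H$ at which $y^\pm(H)=0$. If $x^\pm(t_2)$ are bounded and $\alpha^\pm/\hat v$ stay in a compact subset of $(0,1)$, then the added time, arrival rates and staffing are bounded.
\end{lemma}

\begin{proof}
Keep the prices of all other classes at zero. Let $y_1^\pm$ solve $\dot y_1=\mu_j(y_1-\hat v)$ until it reaches zero, at a time $t^\pm$, and let it stay at zero afterwards. Then $t^-<t^+$, and we put $H=t^+$.

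In scenario $+$ there are no more arrivals. In scenario $-$, class 1 arrives at a constant rate $\Lambda$. Choose $\Lambda$ so large that the solution of $\dot x_1=\Lambda-\mu_jx_1$ started from $x_1^-(t_2)$ is strictly increasing, and that its value $\hat\nu$ at time $t^-$ exceeds $x_1^+(t_2)$. Staff only pool $s(j)$, at level $\hat\nu$, and let both plans use $\psi_j=\min\{x_1,\hat\nu\}$.

Before $t^\pm$, all of class 1 is served and $\pi_1=w_j>0$. We take $z_{s(j)}=0$, and the gap is zero. After $t^-$ in scenario $-$, the pool stays full because $\Lambda>\mu_j\hat\nu$. There $\pi=0$, and we take $z_{s(j)}=w_j=\mu_j\hat v$. The gap is again zero. The other activities of the pool have index zero, so \eqref{eq:dual} holds. The last assertion follows because $t^\pm-t_2$ stay between positive constants.
\end{proof}

Here and in Appendices~\ref{app:lower} and~\ref{app:constant}, we let $\lambda$ and $\nu$ be bounded by constants other than one. Multiplying $(\lambda,\nu,x,\psi)$ by a constant restores the normalization and changes the margin by a constant factor. In Appendix~\ref{app:lower} the same applies to $(v,y,z)$. A pool is \emph{ample} if its staffing is a constant larger than the total population under both plans.

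\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

\paragraph{Part (a).}
Divide $[0,T]$ into intervals of length $W$, the last one possibly shorter. In each interval, ignore the callers already present and use a control that is optimal, or arbitrarily close to optimal, for that interval started empty. This is a $W$-policy.

Under any control, the callers who arrive during an interval form a controlled system started empty. The expected value they generate within that interval is therefore at most the optimal value of the interval. By \eqref{eq:pop}, the callers present at its start generate at most $4n/\gamma$ more. There are at most $T/W$ intervals after the first, which proves (a).

\paragraph{Part (b).}
With no linked pair, the rework classes stay empty and the network separates into systems with one class each. Consider one of them, with abandonment rate $\theta$. Let it reject arrivals when $N$ accepted callers are present. The manager can imitate rejection by never serving the caller. The number of arrivals is dominated by a Poisson variable with mean $nT$, so the resulting change in optimal value tends to zero as $N\to\infty$, uniformly over scenarios. It suffices to prove a bound that does not depend on $N$.

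Fix a time and a number $y$. Form a list that contains $\mu_j(v_j-y)$ once for each agent of pool $s(j)$, and contains $-\theta y$ infinitely often. Let $\phi_m(y)$ be its $m$th largest entry, and let $\Phi(x,y)=\sum_{m\le x}\phi_m(y)$. Then
\[
\Phi(x,y)=\max_\Psi\Big\{\sum_j\Psi_j\mu_j(v_j-y)-\theta y\Big(x-\sum_j\Psi_j\Big)\Big\},
\]
where the maximum is over the feasible actions in state $x$. Thus $\Phi(x,\cdot)$ is convex. Also, $\phi_m$ is nonincreasing in $m$, and the slopes of each $\phi_m$ lie in $[-\bar\gamma,-\gamma]$.

Let $V(t,x)$ be the value function. Put $D(x)=V(t,x)-V(t,x-1)$ for $1\le x\le N$, and $D(N+1)=0$. The dynamic programming equation is $-\partial_tV(t,x)=n\lambda D(x+1)+\Phi(x,D(x))$. With a prime denoting the derivative in reversed time, and with $\Phi(0,\cdot)=0$, we get
\begin{equation}\label{eq:D}
D'(x)=n\lambda\big[D(x+1)-D(x)\big]+\Phi(x,D(x))-\Phi(x-1,D(x-1)).
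\end{equation}
The right side is Lipschitz in $D$ and nondecreasing in $D(x-1)$ and $D(x+1)$. The comparison principle for cooperative differential equations therefore applies.

The set $1\ge D(1)\ge\dots\ge D(N)\ge0$ is invariant, as we check on its faces. If $D(1)=1$, then $D'(1)\le\phi_1(1)\le0$. If $D(N)=0$, then $D'(N)\ge\phi_N(0)\ge0$. If $D(x+1)=D(x)=y$ with $x<N$, then
\[
D'(x+1)\le\phi_{x+1}(y)\le\phi_x(y)\le D'(x).
\]

Let $D$ lie in this set and let $a\ge0$. The slope bound for $\phi_x$, the convexity of $\Phi(x-1,\cdot)$ and the inequality $D(x)\le D(x-1)$ give
\[
\Phi(x,D(x)+a)-\Phi(x,D(x))\le-\gamma a+\Phi(x-1,D(x-1)+a)-\Phi(x-1,D(x-1)).
\]
For $x=1$ the last two terms are absent. So adding $a$ to $D(1),\dots,D(N)$ lowers the right side of \eqref{eq:D} by at least $\gamma a$. A solution plus $e^{-\gamma\tau}$, where $\tau$ is the elapsed reversed time, is therefore a supersolution.

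At time $t$, let $\widetilde D$ be the solution that vanishes at time $\min\{t+W,T\}$. At that time the true $D$ lies between $0$ and $1$. By comparison, $\widetilde D\le D\le\widetilde D+e^{-\gamma W}$ at time $t$. Our $W$-policy takes an action attaining $\Phi(x,\widetilde D(x))$. The total departure rates of two actions differ by at most $\bar\gamma x$, so this action falls short of $\Phi(x,D(x))$ by at most $\bar\gamma xe^{-\gamma W}$. By Dynkin's formula, the loss is the expected integral of the shortfall. Summing over the classes and using $\E|X(t)|\le n/\gamma$, which holds without transfers, proves (b). \qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

Label the linked patient pair $(1,2)$. Choose activities 1 and 2 serving classes 1 and 2, respectively. In the shared case they use the same pool, and in the transfer case $P_{12}>0$.

Until the final surge, class 1 arrives at rate one, and so does class 2 in the shared case. The other original classes never receive arrivals, and we delete them. Our plans never serve the remaining rework classes, whose prices are zero. All activities other than 1 and 2 have value zero. We display only coordinates 1 and 2. The corresponding $2\times2$ block of $G$ is invertible.

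Put $d=(1,0)$ in the transfer case and $d=(1,-1)$ in the shared case. Then
\[
m:=Gd=(a,-\beta),\qquad a=\mu_1-\theta_1>0,
\]
where $\beta=\mu_1P_{12}>0$ in the transfer case and $\beta=\mu_2-\theta_2>0$ in the shared case.

\paragraph{Step 1: Operating modes.}
The two plans will be perturbations of a base plan with state $\bar x$, and the two price paths will be perturbations of base prices $\bar y$. At each time the system is in one of the modes of Table~\ref{tab:modes}. An activity is \emph{used} in a mode if its base index is listed. Only the pools of used activities are staffed, and unused activities have value zero. In Step 3 we choose the values of used activities so as to produce the listed base indices.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
Mode & $(\psi_1,\psi_2)$ & Staffing $\nu$ & Base indices & $(\pi_1,\pi_2)$ & Pool price\\
\midrule
$\md N$ & $\bar x/2$ & ample & $w_1=w_2=0$ & $(0,0)$ & $0$\\
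$\md F$ & $(0,x_2)$ & ample & $w_2=\delta$ & $(0,w_2)$ & $0$\\
$\md T$ & $(0,x_2)$ & $\bar x_2$ & $w_2=2\delta$ & $(0,\pi_2)$ & $w_2-\pi_2$\\
$\md P$, transfer & $(x_1,0)$ & ample & $w_1=1$ & $(w_1,0)$ & $0$\\
$\md P$, shared & $(x_1,\nu-x_1)$ & $\bar x_1+\bar x_2/2$ & $w_1=2,\ w_2=1$ & $(w_1-w_2,0)$ & $w_2$\\
$\md X$, transfer & $(\bar x_1/2,0)$ & ample & $w_1=0$ & $(0,0)$ & $\max\{w_1,0\}$\\
$\md X$, shared & $\bar x/2$ & $(\bar x_1+\bar x_2)/2$ & $w_1=w_2=1$ & $(0,0)$ & $\max\{w_1,w_2\}$\\
\bottomrule
\end{tabular}
\caption{The neutral, free, tight, priority and exchange modes. In mode $\md T$, the base value of $\pi_2$ is a small constant $\delta>0$. In modes $\md N$ and $\md X$, the two plans also perturb the listed allocation.}
\label{tab:modes}
\end{table}

In mode $\md X$ we perturb the allocation by $-ud$ for a scalar $u$. By \eqref{eq:plan} and \eqref{eq:index}, perturbations $\xi$ of the state and $\eta$ of the class prices then obey the following exact equations:
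\begin{equation}\label{eq:var}
\begin{array}{lll}
\md F:&\dot\xi=(-\theta_1\xi_1,\ -\mu_2\xi_2),&\dot\eta=(\theta_1\eta_1,\ \mu_2\eta_2);\\[2pt]
\md T:&\dot\xi=(-\theta_1\xi_1,\ -\mu_2\xi_2),&\dot\eta_1=\theta_1\eta_1,\quad \eta_2\text{ arbitrary};\\[2pt]
\md P:&\dot\xi=(-\mu_1\xi_1,\ \beta\xi_1-\theta_2\xi_2),\quad&\dot\eta=(\mu_1\eta_1-\beta\eta_2,\ \theta_2\eta_2);\\[2pt]
\md X:&\dot\xi=-\Theta\xi+um,&\dot\eta=\Theta\eta .
\end{array}
\end{equation}
The product $\xi\cdot\eta$ is constant in modes $\md F$ and $\md P$. It is also constant in mode $\md T$ when $\xi_2=0$.

\paragraph{Step 2: A periodic perturbation.}
Let $h$ be the reciprocal of a positive integer. All constants below are independent of $h$. We construct a cycle of four stages over which $\xi$ returns to its initial value $e_1$.

\emph{Stage 1} has length $\ell$. If $\theta_2>\theta_1$, we take $\ell=h$ and use mode $\md X$. If $\theta_2\le\theta_1$, we take $\ell=1$ and divide the stage into intervals of length $h$. Each interval spends the fraction $(\theta_1-\theta_2)/(\mu_2-\theta_2)<1$ in mode $\md F$ and the rest in mode $\md X$, so that $\xi_2$ decays at average rate $\theta_1$. In both cases, the fundamental matrix for $\xi$ when $u=0$ is
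\[
E(t)=\operatorname{diag}\big(E_1(t),E_2(t)\big)=\operatorname{diag}\big(e^{-\theta_1t},\,e^{-\theta_1t+O(h)}\big),\qquad 0\le t\le\ell .
\]
Define $\tilde m=(\tilde a,-\tilde\beta)=\ell^{-1}\int E(t)^{-1}m\,dt$, where the integral is over the time spent in mode $\md X$. Then $\tilde a$ and $\tilde\beta$ lie between positive constants, and $\tilde a/\tilde\beta=a/\beta+O(h)$.

Take $u=U/\ell$ for a number $U$ to be chosen. Start from $\xi=e_1$ and $\eta=\eta^0:=(1,\tilde a/\tilde\beta)$. Then $\xi(\ell)=E(\ell)(e_1+U\tilde m)$ and $\eta(t)=E(t)^{-1}\eta^0$. Since $\tilde m\cdot\eta^0=0$, we obtain
\begin{equation}\label{eq:tie}
\xi(\ell)\cdot\eta(\ell)=1,\qquad |m\cdot\eta(t)|\le Ch\quad\text{for }0\le t\le\ell .
\end{equation}

\emph{Stages 2, 3 and 4} use modes $\md F$, $\md P$ and $\md T$ for times $\tau_0$, $\tau$ and $1$, respectively. Solving \eqref{eq:var}, we find that $\xi_2=0$ at the end of stage 3 exactly when $U\tilde\beta=k(\tau)(1+U\tilde a)$, where
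\[
k(\tau)=\beta\,\frac{E_1(\ell)}{E_2(\ell)}\,e^{(\mu_2-\theta_1)\tau_0}\int_0^\tau e^{(\theta_2-\mu_1)t}\,dt .
\]
While $\tilde ak(\tau)<\tilde\beta$, this equation determines $U$. Then $\xi_2=0$ throughout stage 4, and the cycle ends with
\begin{equation}\label{eq:mult}
\xi_1=e^{-\theta_1(\ell+\tau_0+1)-\mu_1\tau}\,(1+U\tilde a),\qquad 1+U\tilde a=\frac{\tilde\beta}{\tilde\beta-\tilde ak(\tau)} .
\end{equation}

Because $\mu_2>\theta_1$, we can fix a constant $\tau_0$ such that $\tilde ak(1)>\tilde\beta$ for all $h$. The value of $\xi_1$ in \eqref{eq:mult} is less than one for all $\tau$ below a positive constant. It tends to infinity as $\tilde ak(\tau)$ increases to $\tilde\beta$. Hence it equals one for some $\tau\in[c,1]$, and we fix this $\tau$. The first equation in \eqref{eq:mult} then shows that $|U|\le C$.

The cycle ends with $\xi=e_1$. By \eqref{eq:tie} and the conservation of $\xi\cdot\eta$, it also ends with $\eta_1=1$. During stage 4 we move $\eta_2$ linearly to $\tilde a/\tilde\beta$. Thus both perturbations are periodic. Moreover, $\xi$, $\eta$ and $\dot\eta$ are bounded by constants, and $|u|\le C/\ell$.

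\paragraph{Step 3: The base plan, prices and values.}
Use mode $\md P$ on $[0,1]$ and mode $\md N$ on $[1,2]$, and put $t_1=2$. Then run $\lceil W\rceil$ cycles, ending at a time $t_2$ with $t_1+W<t_2\le CW$.

The base plan starts empty and follows Table~\ref{tab:modes} with $x=\bar x$. This also defines the staffing. On $[1,t_2]$, both $\bar x_1$ and $\bar x_2$ lie between positive constants. For a class with arrivals, the lower bound follows from $\dot{\bar x}_i\ge1-\bar\gamma\bar x_i$. For class 2 in the transfer case, it follows from the inflow $\beta\bar x_1$ in mode $\md P$, which lasts at least a constant time in every cycle.

Define $\bar y$ by $\dot{\bar y}=\Theta\bar y-\bar\pi$ and $\bar y(t_2)=e_1$. Here $\bar\pi_1=1$ in mode $\md P$, $\bar\pi_2=\delta$ in modes $\md F$ and $\md T$, and both are zero otherwise. Solving backward shows that $0\le\bar y_2\le\delta/\theta_2$, and that $\bar y_1$ lies between positive constants that do not depend on $\delta$. The pair is patient, so we can fix $\delta$ so small that
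\begin{equation}\label{eq:positive}
G_j\cdot\bar y\ge c\quad\text{if }b(j)=1,\qquad G_j\cdot\bar y\ge0\quad\text{if }b(j)=2 .
\end{equation}
For a used activity, set $\mu_jv_j$ equal to its listed base index plus $G_j\cdot\bar y$. These values are nonnegative and bounded, and they produce the listed indices. By \eqref{eq:positive}, every unused activity has a nonpositive index. Therefore $\bar y$, with the pool prices in the table, is a price path.

\paragraph{Step 4: The fork.}
Let $\xi=0$ on $[0,1]$. On $[1,2]$, let $\xi(t)=(t-1)e_1$, which is produced by the allocation perturbation $-G^{-1}(\dot\xi+\Theta\xi)$. From $t_1$ onward, let $\xi$ and $\eta$ be as in Step 2, except that in the final stage 4 we move $\eta_2$ linearly to zero. Put
\[
x^\pm=\bar x\pm\varepsilon\ell\,\xi\quad\text{on }[0,t_2],\qquad y^\pm=\bar y\pm\varepsilon\eta\quad\text{on }[t_1,t_2],
\]
and perturb the allocations accordingly. The common prices on $[0,t_1]$ are the base prices.

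For a small constant $\varepsilon>0$, both plans are feasible. Indeed, states and allocations change by at most $C\varepsilon$, and the base populations are bounded below on $[1,t_2]$. In the shared case, modes $\md P$ and $\md X$ preserve $\psi_1+\psi_2$. In mode $\md T$, we have $x_2^\pm=\bar x_2$.

The perturbed prices satisfy \eqref{eq:dual} as well. Every entry in the last two columns of the table is either nonnegative by definition or within $C\varepsilon$ of a positive constant. Unused activities of class 1 keep negative indices by \eqref{eq:positive}. For those of class 2, note that $\pi_2^\pm\ge0$ and $y_2^\pm(t_2)=0$ imply $y_2^\pm\ge0$.

Substituting the entries of the table into $g$ shows that the gaps vanish in modes $\md N$, $\md F$, $\md T$ and $\md P$. In mode $\md X$, they are at most $C|d\cdot w|=C\varepsilon|m\cdot\eta|\le Ch$, by \eqref{eq:tie}. Since $y^\pm(t_2)=(1\pm\varepsilon)e_1$, Lemma~\ref{lem:close} with activity 1 and $\hat v=2$ completes a fork of length $H\le CW$. Its margin satisfies
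\[
\Delta\ge\varepsilon^2\ell-CW\ell h .
\]
Choose $h=1/\lceil C_1W\rceil$ with a sufficiently large constant $C_1$. Then $\Delta\ge\varepsilon^2\ell/2$ and $H'\le CW$, so Lemma~\ref{lem:fork} gives $L_n(W)\ge c\ell/W-C/\sqrt n$. We have $\ell=1$ if $\theta_2\le\theta_1$, and $\ell=h\ge c/W$ otherwise. This proves part (c). \qed

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

The upper bound follows from Theorem~\ref{thm:main}(a). For the lower bound, we construct a fork of length at most $CW$ whose margin is a positive constant. Put $\beta_j=p_j\mu_j$ for $j=1,2$, and let $\sigma>0$ be given by \eqref{eq:sigma}. Class 1 arrives at rate one until the final surge. Under every plan, $x_1$ therefore lies between positive constants from time $1$ until then.

The two plans will have the same $x_2$. Until the surge, we set $\nu_5=\psi_5=x_2$ and $z_5=w_5-\pi_2$. Class 2 and pool 5 then contribute no gap, and their conditions in \eqref{eq:dual} reduce to
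\begin{equation}\label{eq:y2}
\mu_5(y_2-v_5)\le\dot y_2\le\theta_2y_2 .
\end{equation}
By \eqref{eq:values}, the constant $y_2^*$ satisfies both inequalities strictly.

\paragraph{The cycle.}
We use three modes for class 1. Let $\xi$ and $\eta$ be scalar perturbations of $x_1$ and $y_1$.

In mode $\md O$, pools 1 to 4 are unstaffed and $\dot y_1=\theta_1y_1$. Then $\pi_1=0$ and the gap is zero. The perturbations satisfy $\dot\xi=-\theta_1\xi$ and $\dot\eta=\theta_1\eta$.

In mode $\md E$, pool 3 is ample and serves all of class 1, pools 1, 2 and 4 are unstaffed, and $\dot y_1=\mu_3(y_1-v_3)$. Then $\pi_1=w_3$, which is positive for $0<y_1<v_3$. With $z_3=0$, the gap is zero. Here $\dot\xi=-\mu_3\xi$ and $\dot\eta=\mu_3\eta$.

In mode $\md S$, pools 1 and 2 are ample and serve all of class 1, and pools 3 and 4 are unstaffed. The base plan splits class 1 equally, and we perturb $(\psi_1,\psi_2)$ by
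\[
\frac{\xi}{\beta_2-\beta_1}\,(\beta_2,\,-\beta_1).
\]
This serves the additional $\xi$ callers and leaves the transfer flow $\beta_1\psi_1+\beta_2\psi_2$ unchanged. It gives $\dot\xi=\sigma\xi$. With $z_1=z_2=0$, the gap is zero if $w_1=w_2=\pi_1$, that is, if
\[
\dot y_1+\mu_j(v_j+p_jy_2-y_1)=0,\qquad j=1,2 .
\]
These equations hold for $y=y^*\pm(\eta,k\eta)$, where $k=(\mu_2-\mu_1)/(\beta_2-\beta_1)$ and $\dot\eta=-\sigma\eta$. For small $\eta$ we have $\pi_1>0$.

A cycle starts with base price $\bar y_1=y_1^*$. It uses mode $\md O$ for the time $\tau_O$ in which $\bar y_1$ rises to $(y_1^*+v_3)/2$. It then uses mode $\md E$ for the time $\tau_E=(\log2)/\mu_3$ in which $\bar y_1$ returns to $y_1^*$. Finally, it uses mode $\md S$ for the time $(\theta_1\tau_O+\mu_3\tau_E)/\sigma$. Over the cycle, $\bar y_1$, $\xi$ and $\eta$ all return to their initial values.

Throughout the cycle, we take $x_1^\pm=\bar x_1\pm\xi$ and $y^\pm=(\bar y_1\pm\eta,\ y_2^*\pm k\eta)$. If the initial values $\xi_0$ and $\eta_0$ are small, then both plans are feasible and \eqref{eq:dual} holds, including \eqref{eq:y2}. This remains true for any number of cycles.

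\paragraph{The opening.}
On $[0,t_1]$, use mode $\md O$ with common prices $y_1(t)=y_1^*e^{\theta_1(t-t_1)}$ and $y_2=y_2^*$. By \eqref{eq:values}, we can choose $t_1>1$ so that $y_1(1)=\mu_4v_4/(\mu_4-\theta_1)$. Then $w_4(1)=0$.

For a small $\varepsilon>0$, we modify the schedule on $[1,1+\varepsilon]$ by staffing pool 4 at a positive constant level below the lower bound on $x_1$. Plan $-$ uses all of these agents, and plan $+$ uses none. With $z_4=\max\{w_4,0\}$, the gaps integrate to at most $C\varepsilon^2$. Since $\mu_4>\theta_1$, the number $\xi_0=\frac12\big(x_1^+(t_1)-x_1^-(t_1)\big)$ lies between $c\varepsilon$ and $C\varepsilon$. Pool 4 never transfers, so $x_2^+=x_2^-$.

At time $t_1$, let $\bar x$ be the average of $x^\pm$, and split the prices with a small constant $\eta_0>0$. Run full cycles until more than $W$ time units have passed.

\paragraph{The closing.}
Next, let each $y_2^\pm$ solve $\dot y_2=\mu_5(y_2-v_5)$ until it reaches zero, and keep it there. This takes bounded time and respects \eqref{eq:y2}. Meanwhile, repeat modes $\md O$ and $\md E$ for times $\tau_O$ and $\tau_E$. Neither mode involves $y_2$. A bounded number of repetitions suffices, so $\eta$ grows by a bounded factor.

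For small $\eta_0$, we arrive at prices $y^\pm=\alpha^\pm e_1$, with $\alpha^-<\alpha^+$ both close to $y_1^*\in(0,v_3)$. Lemma~\ref{lem:close} with activity 3 and $\hat v=v_3$ completes the fork. Its margin is at least $c\varepsilon\eta_0-C\varepsilon^2$, which is a positive constant for a suitably small fixed $\varepsilon$. Lemma~\ref{lem:fork} now gives the lower bound. The durations of the modes do not depend on $W$, and $x_2$ is continuous, which proves the assertion about jumps. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Write $M(\zeta)=M_0+\zeta M_1$ and $\partial=d/dt$. With $x=B\psi+q$, the plan equations \eqref{eq:plan} read $M(\partial)u=(\lambda+\rho,\nu)$ and $u\ge0$. The conditions \eqref{eq:dual} say that the slack vector
\begin{equation}\label{eq:slack}
M(-\partial)^\top(y,z)-(r,0,0)
\end{equation}
is nonnegative, and the gap is the inner product of this vector with $u$. Let $u^*$ and $(y^*,z^*)$ be the primal and dual solutions of \eqref{eq:static}. Their slack is zero on $\calB$ and positive elsewhere.

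Every class has a basic activity or a basic queue variable. For an original class, this follows from $\lambda_i^*>0$. For a rework class, its row in the invertible matrix $M_\calB(0)$ is nonzero, and a positive inflow alone could not satisfy its balance equation.

\paragraph{Upper bound.}
By partial fractions, $M_\calB(\zeta)^{-1}$ is the sum of a matrix polynomial $Q(\zeta)$ of degree at most $I$ and a strictly proper rational matrix. There are no poles on the imaginary axis. Near that axis, the second term is therefore the two-sided Laplace transform of an exponentially decaying function $\Gamma$. For $t<0$, only the poles in the right half-plane contribute, so
\[
M_\calB(\partial)\Gamma(t)=0,\qquad \|\Gamma(t)\|\le C(1+|t|)^Ie^{-\sigma|t|},\qquad t<0 .
\]
The function $Q(\partial)f+\Gamma*f$ solves $M_\calB(\partial)\hat u=f$.

Let $\Gamma_W(t)=\Gamma(t)1\{t\ge-W\}$. Set all nonbasic variables to zero, and put
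\begin{equation}\label{eq:preview}
u_\calB=u_\calB^*+Q(\partial)f+\Gamma_W*f .
\end{equation}
At time $t$, this uses $f$ only up to time $t+W$. For small $\varepsilon$, we have $u_\calB\ge u^*_\calB/2$, uniformly in $W$. Differentiating across the cutoff gives
\[
M(\partial)u(t)=(\lambda(t),\nu(t))+(M_1)_\calB\,\Gamma(-W)f(t+W).
\]
The pool rows of $M_1$ are zero. Hence \eqref{eq:preview} is a plan with residual $|\rho|\le CW^Ie^{-\sigma W}$, and its populations are bounded above and away from zero.

This plan has zero gap against $(y^*,z^*)$. By Lemmas~\ref{lem:price} and~\ref{lem:implement}, it yields a $W$-policy with value at least
\[
n\int_0^T(\lambda\cdot y^*+\nu\cdot z^*)\,dt-Cn-CnTW^Ie^{-\sigma W}-C\sqrt n\,T .
\]
By Lemma~\ref{lem:price} and \eqref{eq:pop}, $V_T^n(\omega)$ exceeds the first term by at most $Cn$. This proves the upper bound. If $\sigma=\infty$, then $\Gamma$ vanishes on $t<0$. The untruncated plan then uses no forecast and has no residual, so $L_n(0)\le C/\sqrt n$.

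\paragraph{Lower bound.}
Take a root $\zeta$ with $\operatorname{Re}\zeta=\sigma$, and a nonzero vector $a\in\mathbb C^{I+K}$ with $M_\calB(\zeta)^\top a=0$. Some coordinate $a_m$ belonging to an original class or a pool is nonzero. Otherwise, the basic column of each rework class $l$ would give $(\zeta+\mu_j)a_l=0$ or $(\zeta+\theta_l)a_l=0$, and we would have $a=0$.

Choose a smooth function $\varphi$ supported in $(0,1)$, with derivatives of orders $0,\dots,I+1$ bounded by $\varepsilon$, such that $\int\varphi(t)e^{-\zeta t}dt\ne0$. Put $d(t)=\operatorname{Re}(e^{-\zeta t}a)1\{t\ge0\}$. For independent uniform signs $S_1,S_2,\dots$, define
\[
f(t)=\sum_{k\ge1}S_k\,\varphi(t-k-W)\,e_m,\qquad (y,z)(t)=(y^*,z^*)+\sum_{k\ge1}S_k\,d(t-k).
\]
The second sum is bounded by $C|a|$, because $\sigma>0$. Between integer times, it leaves the basic entries of \eqref{eq:slack} at zero and changes the others by at most $C|a|$. We fix $|a|$ so small that $(y,z)$ is a price path between consecutive integers. We then multiply $a$ by a complex number of modulus one so that
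\[
\int\varphi(t-W)\,d_m(t)\,dt=-c\,e^{-\sigma W}.
\]

Apply Lemma~\ref{lem:price} to a $W$-policy on each unit interval, add the inequalities, and average over the signs. The price jump at time $k$ contributes zero, since $X(k)$ is independent of $S_k$. In $\lambda\cdot y+\nu\cdot z$, only the constant term and the products of a sign with itself survive the averaging. With $V^*=\lambda^*\cdot y^*+\nu^*\cdot z^*$, the average value of the policy is therefore at most
\[
nT\big(V^*-c\,e^{-\sigma W}\big)+CnW .
\]

A manager who knows the signs can use \eqref{eq:preview} with $\Gamma$ in place of $\Gamma_W$. This plan has no residual and zero gap against $(y^*,z^*)$, and $f$ has mean zero. By Lemmas~\ref{lem:price} and~\ref{lem:implement}, her average value is at least $nTV^*-Cn-C\sqrt n\,T$. Subtracting, dividing by $nT$ and letting $T\to\infty$ completes the proof. \qed

\end{document}
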